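# Transfer learning for factor-augmented sparse regression below the spectral threshold: a product law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$ Gaussian domains, each with $n$ observations of $p$ covariates, that share an $s$-sparse regression vector. Each domain has its own $r$ latent confounders, with delocalized loadings and strengths $\lambda_1\ge\dots\ge\lambda_r$. A factor with $\lambda_i<\sqrt{p/n}$ lies below the spectral threshold of its domain. We show that such factors can still be removed by borrowing across domains, and that each one multiplies the required sample size by about $p/(n\lambda_i^2)$.

Let $N=nK$, let $\sigma$ be the noise level, and let $b\le\sigma$ bound the factor effects. For fixed $r$ and $s^2\le c\min(\lambda_r,N/\log p)$, a Cayley–Hamilton estimating equation attains squared error of order
$$
s\min_{0\le m\le r}\Big\{\frac{\sigma^2\log p}{N}\prod_{i\le m}\Big(1+\frac{p}{n\lambda_i^2}\Big)+\frac{b^2\lambda_{m+1}}{p}\Big\},\qquad \lambda_{r+1}:=1/\lambda_r .
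$$
It needs $r+1$ observations per domain, at least polylogarithmically many domains, and the first $r$ spectral moments of each idiosyncratic covariance. For $n\ge\log(p\sigma/b)$, we prove a minimax lower bound that matches this rate within a factor $s\log p$. It matches within a constant under an explicit further condition, which holds, for example, if $b=\sigma$ and at most two factors are below the threshold. Without the spectral moments, and when $\lambda_r$ is at least a fixed power of $p$, polynomially many domains of bounded size still reach the identification floor $sb^2/(p\lambda_r)$.

## 1 Introduction

Pooling data is most useful when every source is small. Each source, however, may carry its own batch effects or common shocks, which move both the covariates and the response. The factor-augmented regression model (FARM) of Fan, Lou and Yu (2024) describes one such source by
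$$
y=x^\top\beta+f^\top\varphi+\mathcal E,\qquad x=Bf+u,
$$
where $\beta$ is sparse and the factors $f$ are unobserved. The same model underlies spectral deconfounding (Ćevid, Bühlmann and Meinshausen, 2020; Guo, Ćevid and Bühlmann, 2022).

Fu and Jiang (2025) developed transfer learning for FARM and asked which limitations of the factor structure survive the addition of data. For pervasive factors they found an identification floor of order $sb^2/p^2$, present even when all domains share $\beta$. Their estimator extracts principal components inside each domain and then pools the residuals. With $K$ domains of size $n$, their upper bound requires $K\log p=O(n)$.

Adding domains does nothing for the first step of such a procedure, because every new domain brings new loadings. This is the incidental parameter problem of Neyman and Scott (1948). It is most severe when an eigenvalue of $B^\top B$ falls below $\sqrt{p/n}$, the threshold at which sample principal components lose their correlation with the loadings (Baik, Ben Arous and Péché, 2005; Paul, 2007). Can many sources jointly remove a confounder that principal components cannot find in any one of them? If so, how many are needed?

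To our knowledge, earlier work does not answer these questions. The inference theory of Guo et al. (2022) concerns one domain and requires $\lambda_r\gg\max(p/n,\sqrt p)$. Chen, Jiang, Liu and Yao (2025) transfer between domains with similar confounding. Gu, Liao and Cai (2026) allow heterogeneous loadings, but recover the factors spectrally from abundant covariates in each environment. Zhu (2019) and Armstrong, Weidner and Zeleneev (2022) treat weak factors in a single panel. This paper makes three contributions.

- **A product law.** Removing the $m$ strongest factors costs a variance inflation of $\prod_{i\le m}\{1+p/(n\lambda_i^2)\}$. As sources accumulate, the error can therefore descend a staircase, whose last step is the identification floor. Corollary 3.1 gives the conditions under which this is the exact minimax rate.
- **Deconfounding without factor estimation.** We attain the rate with an unbiased estimate of a matrix polynomial that nearly annihilates the loadings (Theorem 3.1). It uses the first $r$ spectral moments of the idiosyncratic covariances. A variant dispenses with them at a larger polynomial cost (Theorem 3.3).
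- **A lower bound by contraction along a chain.** We arrange the factors so that information about the sign of $\beta$ must pass through each of them in turn. A transport inequality shows that it contracts by $n\lambda_i^2/p$ at each link (Theorem 3.2).

Several ingredients have precedents. Kong and Valiant (2017) estimate spectral moments without bias from few samples. Dereziński and Mahoney (2019) use adjugates and determinants to remove inversion bias in distributed computation. Estimating equations that suppress incidental parameters appear in Bonhomme (2012) and Bonhomme, Jochmans and Weidner (2024). Raginsky (2016) and Braverman et al. (2016) connect transport inequalities with information contraction. Our proof of the floor adapts the construction of Fu and Jiang (2025).

**Notation.** For a matrix, $\|\cdot\|_2$, $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are the spectral norm, the largest absolute column sum and the largest absolute entry, and $\operatorname{adj}$ is the adjugate. We write $[r]=\{1,\dots,r\}$ and $L=\log p$. The symbol $[t^m]$ extracts the coefficient of $t^m$. Relative entropy and the quadratic Wasserstein distance are $\mathrm{KL}$ and $W_2$. Unless stated otherwise, constants $c,C$ depend only on $r,\iota,C_0,\Upsilon$ from Assumption 1.

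## 2 Preliminaries and Model Formulation

There are $K$ independent domains, the target being one of them. Domain $k$ provides $n$ independent copies of
$$
y=x^\top\beta+f^\top\varphi_k+\mathcal E,\qquad x=B_kf+u, \tag{2.1}
$$
where $f\sim N(0,I_r)$, $u\sim N(0,\Omega_k)$ and $\mathcal E\sim N(0,\sigma_k^2)$ are independent. Put $N=nK$. The vector $\beta$ is shared, which is the case $\eta=0$ of Fu and Jiang (2025). All other parameters may vary freely between domains.

**Assumption 1.** Fix $r\ge1$, $\iota\in(0,1)$, $C_0>1$ and $\Upsilon\ge4r$. For every $k$:

(a) $\Omega_k\succeq\iota I$ and $\|\Omega_k\|_1\le1/\iota$.

(b) The $i$-th largest eigenvalue of $B_k^\top B_k$ lies in $[\lambda_i,C_0\lambda_i]$.

(c) The diagonal entries of $B_k(B_k^\top B_k)^{-1}B_k^\top$ are at most $\Upsilon/p$.

(d) $\|\varphi_k\|_2\le b$, $\sigma_k\le\sigma$ and $\|\beta\|_0\le s$.

Let $\Theta$ be the set of parameters satisfying Assumption 1. When all $\lambda_i\asymp p$, parts (b) and (c) describe pervasive factors with bounded loadings.

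**Assumption 2.** We have $p\ge\lambda_1\ge\dots\ge\lambda_r$, $0<b\le\sigma$, and $1\le s^2\le c_0\min(\lambda_r,N/L)$ for a sufficiently small constant $c_0$.

In particular, $\lambda_r$ and $p$ are at least $1/c_0$. Define
$$
\kappa_i=\frac{p}{n\lambda_i^2},\qquad \Pi_m=\prod_{i=1}^m(1+\kappa_i),\qquad \Lambda_m=\prod_{i=1}^m\lambda_i ,
$$
with $\Pi_m=\Lambda_m=1$ for $m\le0$ and $\kappa_0=0$. Factor $i$ is below the spectral threshold when $\kappa_i>1$. Set $\lambda_{r+1}=1/\lambda_r$ and
$$
V_m=\frac{\sigma^2\Pi_mL}{N},\qquad E_m=\frac{b^2\lambda_m}{p},\qquad \mathcal R=\min_{0\le m\le r}(V_m+E_{m+1}). \tag{2.2}
$$
Here $V_m$ is the variance paid to remove $m$ factors, and $E_{m+1}$ is the squared bias that remains.

We drop $k$ when discussing a single domain. Let $\Sigma=BB^\top+\Omega$ have eigenvalues $\ell_1\ge\dots\ge\ell_p$ and leading eigenvectors $W=(w_1,\dots,w_r)$. Put $Q=I-WW^\top$.

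**Lemma 2.1.** Under Assumptions 1–2:

(a) $\lambda_i\le\ell_i\le C\lambda_i$ for $i\le r$, $\ \iota\le\ell_a\le1/\iota$ for $a>r$, and $\max_j\Sigma_{jj}\le C$.

(b) $\|w_i\|_\infty\le Cp^{-1/2}$ for $i\le r$.

(c) For $0\le l\le r$, every row of $\Sigma^lQB$ has Euclidean norm at most $C(p\lambda_r)^{-1/2}$.

## 3 Factor Removal Across Domains

### 3.1 The Cayley–Hamilton estimator and its error bounds

Suppose for a moment that $M=BB^\top$ were known. The polynomial whose roots are its $r$ nonzero eigenvalues, evaluated at $M$, annihilates $B$ and acts as a nonzero scalar on the orthogonal complement. Its coefficients are polynomials in $\operatorname{tr}M,\dots,\operatorname{tr}M^r$. The whole matrix is thus a polynomial of degree $r$ in the entries of $M$, and polynomials in a covariance matrix can be estimated without bias. To work with $\Sigma$ in place of $M$, we subtract the contribution of $\Omega$ from the traces.

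**Assumption 3.** The statistician is given numbers $\tau_{k,l}$ with $|\operatorname{tr}\Omega_k^l-\tau_{k,l}|\le1$ for $l\in[r]$ and $k\in[K]$.

For $0\le m\le r$, define
$$
d_k(t)=\exp\Big\{\sum_{l=1}^r\frac{(-t)^l\tau_{k,l}}{l}\Big\},\qquad F_k(M)=[t^m]\,d_k(t)\operatorname{adj}(I+tM). \tag{3.1}
$$
This is a polynomial of degree $m$ in $M$, computable from the first $m$ powers of $M$ and their traces. For example, $F_k(M)=(\operatorname{tr}M-\tau_{k,1})I-M$ when $m=1$.

The *polar form* of a polynomial $F$ of degree $m\ge1$ is
$$
F^\circ(S_1,\dots,S_m)=\frac1{m!}\sum_{\emptyset\ne J\subseteq[m]}(-1)^{m-|J|}|J|^m\,F\Big(\frac1{|J|}\sum_{j\in J}S_j\Big). \tag{3.2}
$$
By the polarization identity applied to $t^mF(M/t)$, it is the unique symmetric map that is affine in each argument and satisfies $F^\circ(M,\dots,M)=F(M)$. For $m=0$, put $F_k^\circ=I$.

**Algorithm 1.**

1. *Order.* Let $m$ be the largest index in $[r]$ with $V_m\le E_m$, or $m=0$ if there is none.
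2. *Splitting.* In each domain, take $m+1$ disjoint groups of $n'=\lfloor n/(m+1)\rfloor$ observations. Let $S_{k,1},\dots,S_{k,m}$ be the averages of $xx^\top$ over the first $m$ groups, and call the last group $\mathcal I_k$.
3. *Filtering.* Put $\hat H_k=\Lambda_m^{-1}F_k^\circ(S_{k,1},\dots,S_{k,m})$ and
$$
\hat g(\beta')=\frac1K\sum_{k=1}^K\hat H_k\,\frac1{n'}\sum_{i\in\mathcal I_k}x_i(y_i-x_i^\top\beta').
$$
4. *Selection.* As in Candès and Tao (2007), return a minimizer $\hat\beta$ of $\|\beta'\|_1$ subject to $\|\hat g(\beta')\|_\infty\le C_1\sqrt{\mathcal R}$.

The tuning uses the class parameters $\lambda_1,\dots,\lambda_r,b,\sigma$. The exact eigenvalues in each domain are unknown.

**Theorem 3.1.** Suppose that Assumptions 1–3 hold, $n\ge r+1$ and $K\ge L^{4r+6}$. If $C_1$ is a sufficiently large constant, then with probability at least $1-2p^{-2}$,
$$
\|\hat\beta-\beta\|_2^2\le Cs\mathcal R,\qquad \|\hat\beta-\beta\|_1\le Cs\sqrt{\mathcal R}.
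$$

The proof is in Appendix A.1. There is no upper limit on $K$, and the $\kappa_i$ may diverge polynomially in $p$.

### 3.2 Minimax lower bounds

**Theorem 3.2.** Suppose that Assumption 2 holds and $n\ge\log(p\sigma/b)$. Then
$$
\inf_{\hat\beta}\sup_{\Theta}\mathbb P\big\{\|\hat\beta-\beta\|_2^2\ge c\mathcal R/L\big\}\ge\tfrac14 .
$$
If in addition
$$
s\,\Pi_{r-2}\le n\lambda_r\,b^2/\sigma^2, \tag{3.3}
$$
then
$$
\inf_{\hat\beta}\sup_{\Theta}\mathbb P\big\{\|\hat\beta-\beta\|_2^2\ge cs\mathcal R\big\}\ge\tfrac14,\qquad
\inf_{\hat\beta}\sup_{\Theta}\mathbb P\big\{\|\hat\beta-\beta\|_1\ge cs\sqrt{\mathcal R}\big\}\ge\tfrac14 .
$$
All three bounds hold on the subset of $\Theta$ where Assumption 3 is satisfied with every $\tau_{k,l}=p$.

The proof is in Appendix A.2.

**Corollary 3.1.** Suppose that Assumptions 1–3 and (3.3) hold, $n\ge\max\{r+1,\log(p\sigma/b)\}$ and $K\ge L^{4r+6}$. Then the minimax rates are $s\mathcal R$ under squared $\ell_2$ loss and $s\sqrt{\mathcal R}$ under $\ell_1$ loss.

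**Remark 3.1.** If $b=\sigma$ and at most two factors are below the threshold, then $\Pi_{r-2}\le2^r$, and (3.3) follows from Assumption 2. With more such factors, (3.3) still allows all $\kappa_i$ to grow polynomially. When (3.3) fails, the upper and lower bounds under squared $\ell_2$ loss differ by at most a factor of order $s\log p$.

**Remark 3.2.** If all strengths equal $\lambda$, then
$$
\mathcal R\asymp\frac{\sigma^2L}{N}+\min\Big\{\frac{b^2\lambda}{p},\ \Big(\frac{p}{n\lambda^2}\Big)^{r}\frac{\sigma^2L}{N}\Big\}+\frac{b^2}{p\lambda}.
$$
For $\lambda\asymp p$, the last term gives the floor of Fu and Jiang (2025). The middle term has the number of factors in its exponent. It also shows that the order of the error does not jump at the spectral threshold: being a constant factor below it costs only a constant.

**Remark 3.3.** Take $r=3$, $\lambda=p^{0.3}$, $n=p^{0.2}$, $b=\sigma=1$ and bounded $s$, and ignore logarithms. Then (3.3) holds for large $p$. The minimax squared error is $1/N$ until $N=p^{0.7}$. It stays at $p^{-0.7}$ until $N=p^{1.3}$, then falls as $p^{0.6}/N$, and reaches the floor $p^{-1.3}$ at $N=p^{1.9}$. With domains of size $n=p^{0.4}$, the floor is reached at $N=p^{1.3}$ and there is no plateau.

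### 3.3 Unknown spectral moments

Assumption 3 is not needed to reach the floor. Suppose that $\lambda_r\ge p^\alpha$ for a fixed $\alpha>0$, and let $q=\lceil4/\alpha\rceil$. Modify Algorithm 1 by using $rq+1$ groups, the constraint level $C_1\sqrt{E_{r+1}}$, and
$$
\hat H_k=\Lambda_r^{-q}F^\circ(S_{k,1},\dots,S_{k,rq}),\qquad F(M)=[t^r]\operatorname{adj}(I+tM^q).
$$

**Theorem 3.3.** Suppose that Assumptions 1–2 hold, $\lambda_r\ge p^\alpha$, $n\ge rq+1$ and $K\ge p^{2rq+3}\sigma^2/b^2$. If $C_1$ is sufficiently large, the modified estimator satisfies $\|\hat\beta-\beta\|_2^2\le Csb^2/(p\lambda_r)$ with probability at least $1-2p^{-2}$. The constants may also depend on $\alpha$.

The proof is in Appendix A.3. We have not optimized the exponent in the condition on $K$.

## 4 Conclusion

Latent factors limit transfer learning in two ways. The identification floor persists at every sample size. The bias from factors below the spectral threshold can be removed with enough small sources, and the costs of the separate factors multiply.

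Our analysis is for Gaussian domains of equal size with a common coefficient vector. We have not determined the exact variance inflation without Assumption 3, or the exact dependence on $s\log p$ when (3.3) fails. Adaptation to unknown orders of strength is also left open.

## Appendix A Proof of Main Results

The auxiliary lemmas are stated and proved in Appendix B. For $A\subseteq[p]$, let $\Lambda_l(A)$ be the largest product of at most $l$ of the numbers $\lambda_i$, $i\in[r]\setminus A$. The empty product is $1$.

Let $m_*$ be the order chosen in Algorithm 1. The sequence $V_m$ increases and $E_m$ decreases. Hence $E_{m+1}\ge\max(V_{m_*},E_{m_*+1})$ for $m<m_*$, and $V_m\ge\max(V_{m_*},E_{m_*+1})$ for $m>m_*$. It follows that
$$
\max(V_{m_*},E_{m_*+1})\le\mathcal R\le2\max(V_{m_*},E_{m_*+1}). \tag{A.1}
$$

### A.1 Proof of Theorem 3.1

Write $m=m_*$ and $\hat g(\beta')=\hat g(\beta)-\hat A(\beta'-\beta)$. The groups are independent and the polar form is multi-affine. Therefore
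$$
\mathbb E\hat g(\beta)=\frac1{K\Lambda_m}\sum_kF_k(\Sigma_k)B_k\varphi_k,\qquad
\mathbb E\hat A=\frac1{K\Lambda_m}\sum_kF_k(\Sigma_k)\Sigma_k .
$$

**Step 1: The score.** If $m<r$, the ratio $\Lambda_m(\{i\})/\Lambda_m$ is $\lambda_{m+1}/\lambda_i$ for $i\le m$ and $1$ for $i>m$. If $m=r$, it is $1/\lambda_i$. In every case $\lambda_i^{1/2}\Lambda_m(\{i\})\le\lambda_{m+1}^{1/2}\Lambda_m$. Lemma B.1(b) thus gives $\|\mathbb E\hat g(\beta)\|_\infty^2\le CE_{m+1}$.

Each domain contributes to $\hat g(\beta)$ and $\hat A$ entries that are polynomials of degree at most $2r+2$ in Gaussian variables. By Lemmas B.2–B.3 and a union bound, with probability at least $1-2p^{-2}$,
$$
\|\hat g(\beta)-\mathbb E\hat g(\beta)\|_\infty^2\le CV_m,\qquad
\|\hat A-\mathbb E\hat A\|_{\max}^2\le C(1+n\kappa_m)\frac{\Pi_mL}{N}. \tag{A.2}
$$
We work on this event. By (A.1), $\beta$ is feasible.

**Step 2: The Gram matrix.** If $m\ge1$, then $V_m\le E_m$ and $b\le\sigma$ give
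$$
\frac{\Pi_mL}{N}\le\frac{\lambda_m}{p}=\frac1{n\kappa_m\lambda_m}.
$$
Also, $\Pi_m\le2^r$ whenever $\kappa_m\le1$. The second bound in (A.2) is therefore at most $C(L/N+1/\lambda_r)\le Cc_0/s^2$.

Lemma B.1(a) gives $\Lambda_m^{-1}F_k(\Sigma_k)\Sigma_k\succeq(\iota/2)I-CW_kW_k^\top$, and Lemma 2.1 gives $\|W_kW_k^\top\|_{\max}\le C/p$. For small $c_0$ we conclude that
$$
\hat A=A_0+A_1,\qquad A_0\succeq\frac\iota2I,\qquad\|A_1\|_{\max}\le\frac{\iota}{16s}. \tag{A.3}
$$

**Step 3: The error.** Let $\delta=\hat\beta-\beta$. Since $\|\hat\beta\|_1\le\|\beta\|_1$, we have $\|\delta\|_1\le2\sqrt s\|\delta\|_2$. Both vectors are feasible, so (A.3) yields
$$
\frac\iota4\|\delta\|_2^2\le\delta^\top\hat A\delta\le2C_1\sqrt{\mathcal R}\,\|\delta\|_1\le4C_1\sqrt{s\mathcal R}\,\|\delta\|_2 .
$$
Both claims follow. ∎

### A.2 Proof of Theorem 3.2

Rescale $y$ so that $\sigma=1$. Each of $V_{m_*}$ and $E_{m_*+1}$ equals one of
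$$
V_0,\qquad E_{r+1},\qquad \min(V_m,E_m)\quad(m\in[r]).
$$
By (A.1), it suffices to prove the theorem with $\mathcal R$ replaced by each of these quantities.

Divide the coordinates into $r$ blocks of size $p_1=\lfloor p/(2r)\rfloor\ge p/(4r)$ and a remaining block, called block $0$, of size at least $p/2$. Since $s\le\sqrt p$, Lemma 4.10 of Massart (2007) provides a set $\Xi$ of binary vectors on block $0$ with exactly $s$ ones, pairwise Hamming distances at least $s/2$, and $\log|\Xi|\ge csL$.

**Step 1: The term $V_0$.** Let column $i$ of $B$ equal $\sqrt{\lambda_i/p_1}$ on block $i$ and zero elsewhere. In every domain take this $B$, with $\Omega=I$, $\varphi=0$ and unit noise variance. For $\beta=\delta\xi$ with $\xi\in\Xi$, the divergence from the model with $\beta=0$ is $Ns\delta^2/2$. Fano's inequality with $\delta^2=cL/N$ gives the bounds under both losses.

**Step 2: The term $E_{r+1}$.** Let $z$ be the last column of this $B$. Put $v=a(p\lambda_r)^{-1/2}\xi$ for some $\xi\in\Xi$ and a small constant $a>0$. Compare the following two models, each used in every domain.

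- The first has loadings $B$, $\Omega=I$, $\beta=0$, $\varphi=be_r$ and noise variance $1/2$.
- The second replaces $z$ by $z+v$. It has $\Omega=I-zv^\top-vz^\top-vv^\top$, $\beta=-bv$, $\varphi=be_r$ and noise variance $1/2+b^2\|v\|_2^2$.

Because $B^\top v=0$, both have $\operatorname{Cov}(x)=I+BB^\top$, $\operatorname{Cov}(x,y)=bz$ and $\operatorname{Var}(y)=b^2+1/2$. Their observations have the same law.

In the second model, $\Omega-I$ has rank at most two and $\|\Omega-I\|_1\le3a$. The eigenvalues of $B^\top B$ increase by at most $a^2$. The leverages, that is, the diagonal entries in Assumption 1(c), are at most $1/p_1$. For small $a$, both models therefore satisfy Assumptions 1 and 3 with $\tau_{k,l}=p$. Their coefficient vectors differ by $a\sqrt{E_{r+1}}$ in $s$ coordinates, which gives the bounds under both losses.

**Step 3: A chain of factors.** Fix $m\in[r]$, and let $\bar\kappa\ge1$ be the constant in Lemma B.5. If $\kappa_m<\bar\kappa$, then $V_m\le CV_0$ and Step 1 suffices.

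Otherwise, let $h\ge1$ be the number of indices $i\le m$ with $\kappa_i\ge\bar\kappa$. Renumber the blocks so that these come first, in their original order, and write $\lambda_i',\kappa_i'$ for the renumbered quantities. Then
$$
\kappa_h'=\kappa_m,\qquad G:=\prod_{i=1}^h\kappa_i'\asymp\Pi_m .
$$
Fix $\varepsilon\in(0,1/4]$ with $(1+\varepsilon)^2/(1-\varepsilon)^2<C_0$, and put $\mu_i^2=\lambda_i'/\{(1-\varepsilon)^2p_1\}$. For each domain, draw independent uniform sign vectors $\varsigma_1,\dots,\varsigma_r\in\{\pm1\}^{p_1}$. Let $v=\pm\delta\xi$, where $\xi\in\Xi$ and $\delta^2\le\lambda_m/p$. Then
$$
\rho^2:=\|v\|_2^2\le\frac{s}{n\kappa_m\lambda_m}\le c_0 . \tag{A.4}
$$
Generate each observation from independent standard Gaussian variables $\zeta_0,\dots,\zeta_h,\epsilon$ and standard Gaussian vectors $u',u^{(1)},\dots,u^{(r)}$, as follows:
$$
\begin{aligned}
y&=(b\zeta_0+\epsilon)/2,\\
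x^{(i)}&=\mu_i\varsigma_i\,g_i+u^{(i)},\qquad g_i=\zeta_{i-1}+\varepsilon\zeta_i\quad(1\le i\le h),\\
x^{(0)}&=v\zeta_h+(I-vv^\top)^{1/2}u' .
\end{aligned} \tag{A.5}
$$
For $i>h$, use the same formula for $x^{(i)}$ with a fresh standard Gaussian $g_i$.

We check that, for every choice of signs, (A.5) is an instance of (2.1). Let $a\in\mathbb R^{h+1}$ be a unit vector with $a_i\propto(-\varepsilon)^{h-i}$. Put $\omega=a^\top\zeta$ and $\bar\zeta=\zeta-a\omega$. Since $a_{i-1}+\varepsilon a_i=0$, the variables $g_1,\dots,g_h$ depend only on $\bar\zeta$. Take as factors the $h$ coordinates of $\bar\zeta$ in an orthonormal basis of $a^\perp$, together with $g_{h+1},\dots,g_r$.

The idiosyncratic part of block $0$ is then
$$
u^{(0)}=x^{(0)}-v\bar\zeta_h=a_h\omega v+(I-vv^\top)^{1/2}u',
$$
with covariance $I-(1-a_h^2)vv^\top$. Regress $(ba_0\omega+\epsilon)/2$ on $u^{(0)}$. The coefficient is
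$$
\beta(v)=\frac{b\,a_0a_h}{2\{1-(1-a_h^2)\rho^2\}}\;v, \tag{A.6}
$$
and the residual $\mathcal E$ is independent of $(f,u)$ with variance at most $1/2$. Thus
$$
y=x^\top\beta(v)+\big\{b\bar\zeta_0/2-\beta(v)^\top v\,\bar\zeta_h\big\}+\mathcal E .
$$
The scalar multiplying $v$ in (A.6) has magnitude between $cb$ and $b/2$, and it depends on $v$ only through $\rho$. Hence $\|\varphi\|_2\le b$. It does not depend on the signs, so $\beta(v)$ is shared by all domains.

The form of $\operatorname{Cov}(u^{(0)})$ and (A.4) give Assumption 1(a), and Assumption 3 with $\tau_{k,l}=p$. The covariance matrix of $(g_1,\dots,g_r)$ has spectrum in $[(1-\varepsilon)^2,(1+\varepsilon)^2]$, and block $0$ adds to $B^\top B$ a positive semidefinite matrix of norm at most $\rho^2$. The Courant–Fischer formula then gives Assumption 1(b).

Each row of $B$ outside block $0$ is repeated $p_1$ times up to sign, so its leverage is at most $1/p_1$. The rows in block $0$ lie in the invariant subspace of $B^\top B$ belonging to the first $h$ factors. There $B^\top B\succeq\lambda_mI$, so their leverages are at most $\delta^2/\lambda_m\le1/p$. This verifies Assumption 1(c).

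**Step 4: Testing.** Let $P_v$ be the law of one domain's sample, averaged over its signs. The full data have law $P_v^{\otimes K}$, which is a mixture of members of $\Theta$ with coefficient $\beta(v)$. Lemma B.5 gives
$$
\mathrm{KL}(P_v\|P_{-v})\le\frac{Cn\rho^2b^2}{G},\qquad
\mathrm{KL}(P_v\|P_0)\le Cn\Big(\frac{\rho^2b^2}{G}+\frac{\rho^4}{\kappa_m}\Big). \tag{A.7}
$$

First take $\delta^2=c\min\{\lambda_m/p,\ \Pi_m/(Nsb^2)\}$. Then $K\cdot\mathrm{KL}(P_v\|P_{-v})\le1/2$. Le Cam's two-point bound and Pinsker's inequality give squared error at least $c\min(sE_m,V_m/L)$ with probability at least $1/4$. This proves the first assertion.

Now assume (3.3). Since $\kappa_m\ge1$, we have $G/\kappa_m\le\Pi_{m-1}\le2\kappa_m\Pi_{m-2}$. By (A.4),
$$
\frac{\rho^2G}{\kappa_m}\le\frac{2s\Pi_{m-2}}{n\lambda_m}\le2b^2 .
$$
Consequently $K\cdot\mathrm{KL}(P_v\|P_0)\le CNs\delta^2b^2/\Pi_m$. Take $\delta^2=c\min\{\lambda_m/p,\ \Pi_mL/(Nb^2)\}$ and $v=\delta\xi$ with $\xi\in\Xi$. These divergences are at most $\frac14\log|\Xi|$. Distinct coefficient vectors differ by at least $c\sqrt{\min(V_m,E_m)}$ in at least $s/2$ coordinates. Fano's inequality proves the remaining two assertions. ∎

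### A.3 Proof of Theorem 3.3

On the $a$-th eigenvector of $\Sigma$, the matrix $F(\Sigma)$ has eigenvalue $\sum_J\prod_{j\in J}\ell_j^q$, where $J$ ranges over the $r$-subsets of $[p]\setminus\{a\}$. The subsets with exactly $l\ge1$ indices above $r$ contribute at most $C\Lambda_r^q(p/\lambda_r^q)^l\le C\Lambda_r^qp^{-3}$. Therefore
$$
\|\Lambda_r^{-q}F(\Sigma)-\chi Q\|_2\le Cp^{-3},\qquad\chi=\prod_{i\le r}(\ell_i/\lambda_i)^q\in[1,C].
$$
By Lemma 2.1, $\|\mathbb E\hat g(\beta)\|_\infty^2\le CE_{r+1}$ and $\Lambda_r^{-q}F(\Sigma)\Sigma\succeq(\iota/2)I-WW^\top$.

Expanding into powers and traces, each entry of $F(M)$ is a sum of at most $Cp^{rq}$ monomials with bounded coefficients. The entries of the $S_{k,j}$ have bounded moments of every fixed order. Each domain thus contributes to $\hat g(\beta)$ and $\hat A$ entries with variances at most $C\sigma^2p^{2rq}$ and $Cp^{2rq}$, respectively.

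Apply Lemma B.3 with degree $2rq+2$. With probability at least $1-2p^{-2}$, the squared entrywise deviations are at most $Cb^2L/p^3\le CE_{r+1}$ and $CL/p^3$. Hence $\beta$ is feasible and (A.3) holds. Step 3 of Appendix A.1 completes the proof. ∎

## Appendix B Proof of Auxiliary Lemmas

**Proof of Lemma 2.1.** Rotate the factors so that $B=UD^{1/2}$, with $U^\top U=I_r$ and $D$ diagonal. The rows of $U$ have norm at most $\sqrt{\Upsilon/p}$. Part (a) follows from Weyl's inequalities and $\lambda_1\le p$.

The vector $(\ell_iI-\Omega)w_i=BB^\top w_i$ lies in the range of $U$ and has norm at most $\ell_i$. Hence $(\ell_i-1/\iota)\|w_i\|_\infty\le\ell_i\sqrt{\Upsilon/p}$, which proves (b).

For (c), put $\|M\|_\star=\|M\|_2+\sqrt p\max_j\|M_{j\cdot}\|_2$. Left multiplication by $\Omega$ and by $Q$ is bounded in this norm, by Assumption 1(a) and part (b). The same holds for $\Sigma Q=\Omega Q+BB^\top Q$, because $BB^\top Q=(\Sigma-\Omega)Q$ has spectral norm at most $2/\iota$ and its range lies in that of $U$. Finally,
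$$
\Sigma^lQB=(\Sigma Q)^l(\Sigma Q-Q\Omega)UD^{-1/2},\qquad\|UD^{-1/2}\|_\star\le C\lambda_r^{-1/2}.\qquad∎
$$

In the next two lemmas, Assumptions 1–3 hold and $F$ is given by (3.1). For $A\subseteq[p]$ and $0\le l\le r$, define
$$
c_l(A)=[t^l]\,d(t)\prod_{a\notin A}(1+t\ell_a),\qquad\psi_{l,A}(z)=\sum_{i=0}^lc_{l-i}(A)(-z)^i .
$$
Then $\psi_{l,A}(\ell_a)=c_l(A\cup\{a\})$ for $a\notin A$, and $F(\Sigma)=\psi_{m,\emptyset}(\Sigma)$.

**Lemma B.1.** (a) If $|A|\le r+1$, then $|c_l(A)|\le C\Lambda_l(A)$. Moreover, $c_m(\{a\})\ge\Lambda_m/2$ for $a>r$, and $\ell_ic_m(\{i\})\ge-C\Lambda_m$ for $i\le r$.

(b) If $|A|\le r$ and $A\cap[r]=\emptyset$, then
$$
\|\psi_{l,A}(\Sigma)B\varphi\|_\infty\le\frac{Cb}{\sqrt p}\Big\{\max_{i\le r}\lambda_i^{1/2}\Lambda_l(\{i\})+\lambda_r^{-1/2}\Lambda_l\Big\}.
$$

*Proof.* Eigenvalue interlacing gives $|\sum_{a>r}\ell_a^j-\operatorname{tr}\Omega^j|\le r\iota^{-j}$. Taking formal logarithms and using Assumption 3, the series $d(t)\prod_{a>r,\,a\notin A}(1+t\ell_a)$ has constant term $1$ and bounded coefficients up to order $r$. Hence $c_0(A)=1$, and for $l\ge1$,
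$$
c_l(A)=\sum_{J\subseteq[r]\setminus A,\ |J|=l}\ \prod_{i\in J}\ell_i+O\big(\Lambda_{l-1}(A)\big).
$$
Part (a) follows, because $\Lambda_{m-1}=\Lambda_m/\lambda_m$ and $\lambda_i\Lambda_{m-1}(\{i\})\le\Lambda_m$ for $m\ge1$.

For (b), write
$$
\psi_{l,A}(\Sigma)B\varphi=\sum_{i\le r}c_l(A\cup\{i\})\,w_i\,w_i^\top B\varphi+\psi_{l,A}(\Sigma)QB\varphi .
$$
We have $|w_i^\top B\varphi|\le b\sqrt{\ell_i}$, and the coefficients of $\psi_{l,A}$ are $O(\Lambda_l)$. Now apply part (a) and Lemma 2.1(b)–(c). ∎

**Lemma B.2.** Let $(x,z)$ be centered and jointly Gaussian, with $\operatorname{Var}(z)=\sigma_z^2$. Let $\hat\gamma$ be the average of $xz$ over the last group. Every coordinate of $\hat H\hat\gamma$ has variance at most $C\sigma_z^2\Pi_m(1/n+\kappa_m)$. If $z=f^\top\varphi+\mathcal E$, the variance is at most $C\sigma^2\Pi_m/n$.

*Proof.* Work in an eigenbasis of $\Sigma$. Let $\theta$ represent the coordinate vector of interest, and put $\gamma=\mathbb E\hat\gamma$ and $\Delta_i=S_i-\Sigma$. Lemma 2.1 and the Gaussian fourth moment formula give
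$$
\sum_a\ell_a\theta_a^2\le C,\qquad\sum_a\frac{\gamma_a^2}{\ell_a}\le\sigma_z^2,\qquad\operatorname{Cov}(\hat\gamma)\preceq\frac{2\sigma_z^2}{n'}\Sigma . \tag{B.1}
$$
The covariance matrix of the entries of $\Delta_i$ is dominated by $(2/n')\operatorname{diag}(\ell_a\ell_{a'})$. Taking tensor products, every deterministic array $T$ satisfies
$$
\mathbb E\Big(\sum T_{a_1a_1'\cdots a_ha_h'}\prod_{i=1}^h(\Delta_i)_{a_ia_i'}\Big)^2\le\frac{C}{n^h}\sum T_{a_1a_1'\cdots a_ha_h'}^2\prod_{i=1}^h\ell_{a_i}\ell_{a_i'} . \tag{B.2}
$$

*Step 1: Expansion.* By uniqueness of the polar form,
$$
\Lambda_m\hat H=\sum_{J\subseteq[m]}\frac{(m-|J|)!}{m!}\,D^{|J|}F(\Sigma)[\Delta_j:j\in J].
$$
We use the identities
$$
\theta^\top\operatorname{adj}(M)\hat\gamma=\partial_e\det(M+e\hat\gamma\theta^\top),\qquad
\det(I+t\Sigma+M')=\sum_A\det(M'_{AA})\prod_{a\notin A}(1+t\ell_a).
$$
They show that $\theta^\top D^hF(\Sigma)[\Delta_1,\dots,\Delta_h]\hat\gamma=\sum_\pi\operatorname{sgn}(\pi)Z_\pi$, where $\pi$ ranges over the permutations of $\{0,\dots,h\}$ and
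$$
Z_\pi=\sum_{a_0,\dots,a_h\text{ distinct}}c_{m-h}(\{a_0,\dots,a_h\})\,\hat\gamma_{a_0}\theta_{a_{\pi(0)}}\prod_{i=1}^h(\Delta_i)_{a_ia_{\pi(i)}} .
$$
There are boundedly many such terms, so it suffices to bound the variance of each. Put $\Gamma=\Lambda_m^2\Pi_m=\prod_{i\le m}(\lambda_i^2+p/n)$.

Call a nonnegative weight $\omega$ on $[p]$ *admissible* if $\omega(i)\le C\lambda_i^2$ for $i\le r$ and $\sum_{a>r}\omega(a)\le C(1+p/n)$. By (B.1), both $\ell_a^2/n$ and $\ell_a\mathbb E\hat\gamma_a^2/\sigma_z^2$ are admissible. For admissible $\omega_1,\dots,\omega_h$,
$$
\sum_{a_1,\dots,a_h\text{ distinct}}\Lambda_{m-h}(\{a_1,\dots,a_h\})^2\prod_{i=1}^h\omega_i(a_i)\le C\Gamma . \tag{B.3}
$$
To see this, fix the positions and values of the indices that lie in $[r]$, and sum over the others. The result is bounded by a constant times a product of at most $m$ factors. Each factor is either $1+p/n$ or some $\lambda_i^2$, and no $i$ occurs twice. Any such product is at most $\Gamma$.

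*Step 2: The case $\pi(0)\ne0$.* Here the indices carried by the $\Delta_i$ determine $a_0,\dots,a_h$. Applying (B.2) conditionally on $\hat\gamma$ gives
$$
\mathbb EZ_\pi^2\le\frac Cn\sum c_{m-h}(\{a_0,\dots,a_h\})^2\,\big(\ell_{a_{\pi(0)}}\theta_{a_{\pi(0)}}^2\big)\big(\ell_{a_0}\mathbb E\hat\gamma_{a_0}^2\big)\prod_{i\ne0,\pi(0)}\frac{\ell_{a_i}^2}{n}.
$$
Use Lemma B.1(a), noting that removing $a_{\pi(0)}$ from the argument of $\Lambda_{m-h}$ can only increase it. Sum over $a_{\pi(0)}$ by (B.1), and then use (B.3). This gives $\mathbb EZ_\pi^2\le C\sigma_z^2\Gamma/n$.

*Step 3: The case $\pi(0)=0$.* Put $l=m-h$. For $|A|=h$, let $T_A=\sum_{a\notin A}c_l(A\cup\{a\})\theta_a\hat\gamma_a$. By (B.1) and the Cauchy–Schwarz inequality,
$$
\operatorname{Var}(T_A)\le C\sigma_z^2\Lambda_l(A)^2/n,\qquad(\mathbb ET_A)^2\le C\sigma_z^2\Lambda_l(A)^2 .
$$
The first bound settles $h=0$. For $h\ge1$, (B.2) gives
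$$
\mathbb EZ_\pi^2\le C\sum_{|A|=h}\big\{\operatorname{Var}(T_A)+(\mathbb ET_A)^2\big\}\prod_{a\in A}\frac{\ell_a^2}{n}.
$$
By (B.3), the variances contribute at most $C\sigma_z^2\Gamma/n$. So do the squared means for sets $A$ that meet $[r]$, since the weight of an index $i\le r$ is at most $C\lambda_i^2/n$. What remains is bounded by a constant times
$$
R_h=n^{-h}\sum_{|A|=h,\ A\cap[r]=\emptyset}(\mathbb ET_A)^2\le C\sigma_z^2(p/n)^h\Lambda_{m-h}^2\le C\sigma_z^2\kappa_m\Gamma .
$$
Dividing by $\Lambda_m^2$ proves the first assertion.

If $z=f^\top\varphi+\mathcal E$, then $\gamma=B\varphi$ and $\sigma_z^2\le2\sigma^2$. For $A$ disjoint from $[r]$,
$$
\mathbb ET_A=\theta^\top\psi_{l,A}(\Sigma)B\varphi-\sum_{a\in A}\psi_{l,A}(\ell_a)\theta_a\gamma_a .
$$
By Lemma B.1(b), the first term has magnitude at most $Cb\Lambda_{l+1}/\sqrt p$. In the second, $|\psi_{l,A}(\ell_a)|\le C\Lambda_l$, and $\sum_{a>r}\theta_a^2\gamma_a^2\le C\sigma^2$. Squaring and summing over $A$ gives
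$$
R_h\le C\sigma^2n^{-h}p^{h-1}\Lambda_{m-h+1}^2\le C\sigma^2\Gamma/n,
$$
which proves the second assertion. ∎

**Lemma B.3.** Let $Z_1,\dots,Z_K$ be independent polynomials of degree at most $d$ in Gaussian variables, with variances at most $v^2$. If $K\ge L^{2d+2}$, then with probability at least $1-p^{-4}$,
$$
\Big|\frac1K\sum_k(Z_k-\mathbb EZ_k)\Big|\le C_d\,v\sqrt{L/K}.
$$

*Proof.* Center the variables and put $j=\lceil4L\rceil\ge4$. Gaussian hypercontractivity gives $\|Z_k\|_{L^j}\le j^{d/2}v$. Rosenthal's inequality, in the form of Pinelis (1994, Theorem 4.1), then gives
$$
\Big\|\sum_kZ_k\Big\|_{L^j}\le C\Big(v\sqrt{jK}+j\big\|\max_k|Z_k|\big\|_{L^j}\Big)\le Cv\big(\sqrt{jK}+j^{1+d/2}K^{1/4}\big)\le C_dv\sqrt{LK}.
$$
Apply Markov's inequality to the $j$-th power. ∎

**Lemma B.4.** For $a\in\mathbb R^n$, let $M_a=\frac12N(a,I)+\frac12N(-a,I)$. Then
$$
\mathrm{KL}(M_a\|M_{a'})\le C(\|a\|_2^2+\|a'\|_2^2)\|a-a'\|_2^2 .
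$$
The Fisher information matrix of this family at $a$ has trace at most $Cn\|a\|_2^2$.

*Proof.* Let $R=\max(\|a\|_2,\|a'\|_2)$. If $R>1$, use the convexity bound $\frac12\|a-a'\|_2^2$. Suppose that $R\le1$. The density of $M_a$ relative to $N(0,I)$ is $e^{-\|a\|_2^2/2}\cosh(a^\top x)\ge e^{-1/2}$, and the inner product of two such densities is $\cosh(a^\top a')$. Hence
$$
\mathrm{KL}\le\chi^2\le e^{1/2}\sum_{j\ge1}\frac{\|a^{\otimes2j}-a'^{\otimes2j}\|^2}{(2j)!}\le e^{1/2}\|a-a'\|_2^2\sum_{j\ge1}\frac{(2j)^2R^{4j-2}}{(2j)!}\le CR^2\|a-a'\|_2^2 .
$$

The score is $X\tanh(a^\top X)-a$. It has mean zero, so the trace of the information is $\mathbb E\{\|X\|_2^2\tanh^2(a^\top X)\}-\|a\|_2^2$. This is always at most $n$. For $\|a\|_2\le1$ it is also at most $\mathbb E\{\|X\|_2^2(a^\top X)^2\}\le Cn\|a\|_2^2$. ∎

Call a law *regular* if it has density $e^{-\Phi}$ with $\nabla^2\Phi\succeq I/2$. Marginals of regular laws are regular (Brascamp and Lieb, 1976). A regular law $\nu$ satisfies the Talagrand and Poincaré inequalities
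$$
W_2^2(\nu',\nu)\le4\,\mathrm{KL}(\nu'\|\nu),\qquad\operatorname{Var}_\nu(\phi)\le2\,\mathbb E_\nu\|\nabla\phi\|_2^2 .
$$
We also use the Gaussian logarithmic Sobolev inequality: if $\nu'$ has density $e^\phi$ relative to $N(0,I)$, then $\mathrm{KL}(\nu'\|N(0,I))\le\frac12\mathbb E_{\nu'}\|\nabla\phi\|_2^2$. These three inequalities can be found in Bakry, Gentil and Ledoux (2014).

**Lemma B.5.** There is a constant $\bar\kappa$ such that (A.7) holds for model (A.5) whenever $\kappa_1',\dots,\kappa_h'\ge\bar\kappa$, $b\le1$, $\rho^2\le1/2$ and $n\ge\log(p/b)$.

*Proof.* The blocks beyond $h$ are independent of everything else and do not depend on $v$, so we discard them. Stack the $n$ observations of one domain. From now on $\zeta_i$, $g_i$ and the response $Y$ are vectors in $\mathbb R^n$, and block $i$ is a matrix $X_i\in\mathbb R^{n\times p_1}$. Given $g_i$, its columns are independent with law $M_{\mu_ig_i}$. Note that $np_1\mu_i^4\le C/\kappa_i'$.

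Let $O_i=(Y,X_1,\dots,X_i)$. Let $\nu_i$ and $\check\nu_i$ be the conditional laws of $\zeta_i$ and $-\zeta_i$ given $O_i$, and put
$$
D_i=\mathbb E\,W_2^2(\nu_i,\check\nu_i).
$$
The quantity $D_i$ measures what the first $i$ links reveal about the sign of $\zeta_i$. A direct Gaussian calculation gives $D_0=4nb^2/(1+b^2)$. Put $\epsilon_n=e^{-(r+2)n}$. Since $G\le p^r$, we have $\epsilon_n\le b^2/G$.

*Step 1: The posteriors are regular with high probability.* Up to a factor free of $g$, the likelihood of $X_i$ is $\Psi_i(g)$, where
$$
\log\Psi_i(g)=\sum_{j=1}^{p_1}\log\cosh(\mu_iX_{i,j}^\top g)-\frac{p_1\mu_i^2}{2}\|g\|_2^2
$$
and $X_{i,j}$ is column $j$. Its Hessian is at most $\mu_i^2(X_iX_i^\top-p_1I)$.

Let $\mathcal G_i$ be the event that $\mu_l^2(\|X_l\|_2^2-p_1)\le1/4$ for all $l\le i$. The likelihood of $Y$ is log-concave, and $\sum_{l=1}^i\|g_l\|_2^2\le(25/16)\sum_{l=0}^i\|\zeta_l\|_2^2$. On $\mathcal G_i$, the negative log posterior density of $(\zeta_0,\dots,\zeta_i)$ therefore has Hessian at least $(1-25/64)I$. Thus $\nu_i$ and $\check\nu_i$ are regular on $\mathcal G_i$.

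To bound $\mathbb P(\mathcal G_i^c)$, rotate the columns of $X_l$ so that $\varsigma_l$ points along the first axis. Then $X_lX_l^\top=zz^\top+ZZ^\top$. Here $Z$ is an $n\times(p_1-1)$ standard Gaussian matrix, and $z$ has independent Gaussian entries of variance at most $C\lambda_l'$. With probability at least $1-2\epsilon_n^2$, we have $\|Z\|_2\le\sqrt{p_1}+C\sqrt n$ and $\|z\|_2^2\le Cn\lambda_l'$. In that case
$$
\mu_l^2(\|X_l\|_2^2-p_1)\le\frac{C\lambda_l'}{p}\big(\sqrt{np}+n\lambda_l'\big)\le C(\bar\kappa^{-1/2}+\bar\kappa^{-1}).
$$
Choose $\bar\kappa$ to make this at most $1/4$. Then $\mathbb P(\mathcal G_i^c)\le2r\epsilon_n^2$, and the Cauchy–Schwarz inequality gives
$$
\mathbb E\big[(n+\|\zeta_i\|_2^2)\mathbf 1_{\mathcal G_i^c}\big]\le Cn\epsilon_n . \tag{B.4}
$$

*Step 2: Contraction at one link.* Compare the laws of $(O_i,\zeta_i)$ and $(O_i,-\zeta_i)$. Conditioning on $O_i$ shows that their divergence is $\mathbb E\,\mathrm{KL}(\nu_i\|\check\nu_i)$.

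We can instead condition on $O_{i-1}$ and on the last coordinate $\zeta$. Under both laws, $\zeta$ is standard Gaussian and independent of $O_{i-1}$. Because $M_a=M_{-a}$, the two conditional laws of $X_i$ are
$$
\int M_{\mu_i(\zeta'+\varepsilon\zeta)}^{\otimes p_1}\,\nu_{i-1}(d\zeta')\qquad\text{and}\qquad\int M_{\mu_i(\zeta''+\varepsilon\zeta)}^{\otimes p_1}\,\check\nu_{i-1}(d\zeta'').
$$
Couple $\zeta'$ and $\zeta''$ optimally given $O_{i-1}$, independently of $\zeta$. Put $R=\|\zeta'+\varepsilon\zeta\|_2^2+\|\zeta''+\varepsilon\zeta\|_2^2$. Joint convexity of relative entropy and Lemma B.4 give
$$
\mathbb E\,\mathrm{KL}(\nu_i\|\check\nu_i)\le Cp_1\mu_i^4\,\mathbb E\big[R\,\|\zeta'-\zeta''\|_2^2\big].
$$

Unconditionally, each of $\zeta,\zeta',\zeta''$ is standard Gaussian. Hence $\mathbb P(R>C'n)\le\epsilon_n^2$ for a large constant $C'$. Splitting on this event and using the Cauchy–Schwarz inequality bounds the last expectation by $C'nD_{i-1}+Cn^2\epsilon_n$.

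On $\mathcal G_i$, apply Talagrand's inequality. On its complement, use $W_2^2(\nu_i,\check\nu_i)\le4\mathbb E[\|\zeta_i\|_2^2\mid O_i]$ and (B.4). We obtain
$$
D_i\le\frac{C}{\kappa_i'}D_{i-1}+Cn\epsilon_n .
$$
Iterating this at most $r$ times yields
$$
D_h\le Cnb^2/G . \tag{B.5}
$$

*Step 3: The first bound in (A.7).* The components of block $0$ orthogonal to $v$ are independent standard Gaussian noise. Its component along $v$ is
$$
T=\rho\zeta_h+\sqrt{1-\rho^2}\,Z,
$$
with an independent $Z\sim N(0,I_n)$. The law of $O_h$ does not depend on $v$, and replacing $v$ by $-v$ replaces $\nu_h$ by $\check\nu_h$. Joint convexity gives
$$
\mathrm{KL}(P_v\|P_{-v})\le\frac{\rho^2D_h}{2(1-\rho^2)}.
$$
Now use (B.5).

*Step 4: The second bound in (A.7).* Let $\mathcal K$ be the divergence of the conditional law of $T$ given $O_h$ from $N(0,I_n)$. Then $\mathrm{KL}(P_v\|P_0)=\mathbb E\mathcal K$. By convexity, $\mathcal K\le\rho^2(n+\mathbb E[\|\zeta_h\|_2^2\mid O_h])$. By (B.4), the event $\mathcal G_h^c$ contributes at most $Cn\rho^2\epsilon_n$.

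Now condition on a value of $O_h$ in $\mathcal G_h$. Write $\mathbb E'$ and $\operatorname{Var}'$ for conditional moments, and let $e^\phi$ be the density of $\nu_h$ relative to $N(0,I)$. The relative density of $T$ at $t$ is the average of $e^{\phi(\rho t+\sqrt{1-\rho^2}Z)}$ over $Z$. Its logarithmic gradient is $\rho\,\mathbb E'[\nabla\phi(\zeta_h)\mid T=t]$. The logarithmic Sobolev inequality gives
$$
\mathcal K\le\frac{\rho^2}{2}\,\mathbb E'\big\|\mathbb E'[\nabla\phi(\zeta_h)\mid T]\big\|_2^2 . \tag{B.6}
$$
We bound the mean and the variance of this conditional expectation separately. Integration by parts gives $\mathbb E'\nabla\phi(\zeta_h)=\mathbb E'\zeta_h$, whose squared norm is at most $W_2^2(\nu_h,\check\nu_h)/4$.

For any square-integrable scalar function $\chi(T)$, differentiation of the Gaussian kernel and Bessel's inequality give
$$
\big\|\nabla_\zeta\,\mathbb E'[\chi(T)\mid\zeta_h=\zeta]\big\|_2^2\le\frac{\rho^2}{1-\rho^2}\operatorname{Var}'(\chi(T)\mid\zeta_h=\zeta).
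$$
The Poincaré inequality then yields $\operatorname{Var}'(\mathbb E'[\chi(T)\mid\zeta_h])\le4\rho^2\operatorname{Var}'(\chi(T))$. On centered functions, the two conditional expectation operators between $T$ and $\zeta_h$ are adjoint, so they have the same norm. The same contraction therefore holds when a function of $\zeta_h$ is conditioned on $T$. Applying it to each coordinate of $\nabla\phi$ in (B.6),
$$
\mathcal K\le\frac{\rho^2}{8}W_2^2(\nu_h,\check\nu_h)+2\rho^4\,\mathbb E'\|\nabla\phi(\zeta_h)\|_2^2 . \tag{B.7}
$$

Finally, $e^{\phi(\zeta)}$ is proportional to $\int\Psi_h(\zeta'+\varepsilon\zeta)\,\nu_{h-1}(d\zeta')$. Hence
$$
\nabla\phi(\zeta_h)=\varepsilon\,\mathbb E[\nabla\log\Psi_h(g_h)\mid O_h,\zeta_h].
$$
Jensen's inequality and the Fisher information bound in Lemma B.4 give
$$
\mathbb E\|\nabla\phi(\zeta_h)\|_2^2\le Cnp_1\mu_h^4\,\mathbb E\|g_h\|_2^2\le Cn/\kappa_h' .
$$
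Take expectations in (B.7), add the contribution of $\mathcal G_h^c$, and use (B.5) and $\kappa_h'=\kappa_m$. This proves the second bound in (A.7). ∎
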